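# Worst-Case Alphabet Size of Linear Codes for Wiretap Networks of Type II

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the alphabet of a linear network code must be to hide a multicast message from a wiretapper who reads any $\mu\ge 2$ edges, when only the source is randomized. For an acyclic network with $|E|$ edges, $t$ receivers and min-cut $n$, El Rouayheb, Soljanin and Sprintson achieved the secrecy capacity $n-\mu$ over fields of size $\binom{|E|-1}{\mu-1}+t$, and asked whether tighter bounds exist. We prove that the worst-case packet length of capacity-achieving linear codes, scalar or vector, is $\Theta(\mu\log nt)$ bits whenever $n,t\ge\lceil\mu\log nt\rceil^{40}$. For fixed $\mu$ and $\delta$, we show that scalar codes of rate $n-\mu-\delta$ can require fields of size $|E|^{(\mu-1)/(\delta+1)}$, up to polylogarithmic factors. For $\delta=0$ this matches the bound above. For every fixed $\delta$, we match it by a new construction on networks of bounded depth with polylogarithmically many receivers.

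## I. Introduction

Let $G=(V,E)$ be a directed acyclic network in which each edge carries one packet from an alphabet of size $q$. A source sends a common message to $t$ receivers, and the min-cut to each receiver is $n$. A wiretapper reads any $\mu<n$ edges and must learn nothing about the message. Our goal is to determine how large $q$ has to be when the code is linear.

Cai and Yeung [1] showed that the largest secure rate is $n-\mu$, and achieved it over fields of size about $\binom{|E|}{\mu}$. El Rouayheb, Soljanin and Sprintson [2] combined the coset coding of Ozarow and Wyner [3] with a suitably designed network code. They proved [2, Theorem 2] that every rate up to $n-\mu$ is achievable over $\mathbb F_q$ when

$$q\ge\binom{|E|-1}{\mu-1}+t. \tag{1}$$

Using the bound of Langberg *et al.* [4] on the number of encoding edges, they also obtained a condition independent of the network size, in which $|E|$ may be replaced by $O(n^3t^2)$. They left open whether these bounds can be tightened.

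Several ways of reducing the alphabet have been studied. Feldman *et al.* [5] traded rate for field size. At rate $n-\mu-\delta$, their random coding approach needs $q^{\delta+1}$ of order $\binom{|E|}{\mu}$. They also showed that securing a prescribed network code can require a large field. Guang *et al.* [6] and Guang and Yeung [7] replaced the number of wiretap sets by a number of equivalence classes. Silva and Kschischang [8] gave vector-linear codes with packets of $n$ symbols, and showed that this length is necessary for an outer code that achieves capacity with every network code. Neither of these lower bounds applies to a designer who chooses the network code and the outer code together.

We prove lower bounds that do apply to such a designer. First, when $n,t\ge\lceil\mu\log nt\rceil^{40}$, we exhibit networks with at most $2nt$ edges on which every capacity-achieving linear code needs $\Omega(\mu\log nt)$ bits per packet. This determines the worst-case packet length up to an absolute constant. It covers vector codes, and $\mu$ may grow as a small power of the network size.

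Second, for scalar codes with fixed $\mu$ and $\delta$, we show that fields of size $|E|^{(\mu-1)/(\delta+1)}$ can be necessary, up to polylogarithmic factors. Thus the exponent in (1) is optimal at capacity. Below capacity, we improve on both (1) and [5] for networks of bounded depth with polylogarithmically many receivers, and there our upper and lower bounds meet.

The rest of the paper is arranged as follows. Section II describes the model. Section III gives the code construction and states the lower bounds. Section IV builds the networks that require large alphabets, and Section V completes the proofs. Section VI relates the results and methods to earlier work, and Section VII lists open problems.

## II. Wiretap Network II

Throughout, $2\le\mu<n$ and logarithms are to base 2. The *depth* of a network is the number of edges on a longest directed path.

In a *linear code* over a finite field $\mathbb F$, every edge carries a vector in $\mathbb F^b$, so $q=|\mathbb F|^b$. The source holds a uniform message $S\in\mathbb F^{kb}$, where $k>0$, and an independent uniform key of any length. Packets leaving the source are linear functions of the message and the key. Every other packet is a linear function of the packets entering its tail.

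The code is *secure* if every receiver can recover $S$ and the packets on any $\mu$ edges are independent of $S$. In that case $k\le n-\mu$ [1]. We write

$$\delta=n-\mu-k,\qquad Q=q^{\delta+1}.$$

A secure linear code is *admissible* if it is scalar ($b=1$) or achieves capacity ($\delta=0$). In both cases $\delta b=\delta$.

The coset coding scheme of [2] starts from a scalar multicast code of rate $n$ and a $k\times n$ matrix $\mathcal H$ of rank $k$. The source multicasts a uniform solution $Y$ of $\mathcal HY=S$. Since $Y$ is uniform on $\mathbb F^n$, the scheme is secure whenever the row space of $\mathcal H$ meets the span of any $\mu$ coding vectors only in zero.

Every admissible code has a similar structure. Suppose that the source has exactly $n$ outgoing edges, which together carry $Y\in\mathbb F^{nb}$, and that each receiver has exactly $n$ incoming edges. Composing the local maps expresses the packet on edge $e$ as $C_eY$. Here $C_e$ consists of $n$ square blocks $C_{e,1},\dots,C_{e,n}$. Let $V_e$ be the row space of $C_e$, and put $V_W=\sum_{e\in W}V_e$.

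**Lemma 1.** *For every admissible code on such a network, there is a linear map $\pi:\mathbb F^{nb}\to\mathbb F^{\mu b+\delta}$ that is injective on $V_W$ whenever $|W|\le\mu$. If $R$ is the set of edges entering a receiver, then $V_R$ has codimension at most $\delta$.*

*Proof.* Let $\tau$ send a row vector $y$ to $yY$, viewed as a linear form in the message and the key. Let $\Sigma$ be the $kb$-dimensional space of forms in the message alone. Decodability gives $\Sigma\subseteq\tau(V_R)$, and secrecy gives $\Sigma\cap\tau(V_W)=0$. Choose a subspace $\Sigma'$ that $\tau$ maps isomorphically onto $\Sigma$. Then $\Sigma'\cap V_W=0$, so we may take for $\pi$ the quotient map by $\Sigma'$.

Order the edges of $R$ greedily, so that the dimensions $d_i$ successively added by the spaces $\tau(V_e)$ satisfy $b\ge d_1\ge\dots\ge d_n$. Secrecy against the first $\mu$ edges gives $\sum_{i>\mu}d_i\ge kb$. Whether $b=1$ or $k=n-\mu$, this forces $d_{\mu+1}=b$. Hence $\dim V_R\ge\mu b+kb=nb-\delta$. ∎

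## III. Network Code Design and Alphabet Size

### A. A Construction

Suppose that a scalar multicast code of rate $n$ over $\mathbb F_q$ is given, in which each of the $n$ coordinates is nonzero in at most $\lambda$ coding vectors. For $|W|=\mu$, let $V_W$ be the span of the coding vectors of $W$. We construct a linear map $\pi:\mathbb F_q^n\to\mathbb F_q^{\mu+\delta}$ that is injective on every $V_W$.

Let $U_i$ be the span of the unit vectors $e_1,\dots,e_i$. We choose $\pi(e_1),\dots,\pi(e_n)$ in turn, keeping $\pi$ injective on each $V_W\cap U_i$. At step $i$, a set $W$ matters only if $V_W$ contains a vector $e_i+y$ with $y\in U_{i-1}$. It then requires

$$\pi(e_i)\notin-\pi(y)+\pi(V_W\cap U_{i-1}),$$

which excludes at most $q^{\mu-1}$ values. Such a set contains an edge whose $i$th coordinate is nonzero, so at most $\lambda\binom{|E|-1}{\mu-1}$ sets matter. A choice is therefore available if $q^{\delta+1}>\lambda\binom{|E|-1}{\mu-1}$. Any $k$ independent vectors of $\ker\pi$ can then serve as the rows of $\mathcal H$.

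To bound $\lambda$, fix $n$ edge-disjoint paths to each receiver. For $q>t$, the algorithm of Jaggi *et al.* [9] produces a multicast code in which each coding vector is a combination of those of its predecessors on these paths. The vector $e_i$ precedes the first edge of each receiver's $i$th path, and unused edges carry zero. Every unit vector and every edge has at most $t$ successors. In a network of depth $h$ we thus have $\lambda\le t+\dots+t^h\le ht^h$. We have proved the following.

**Theorem 1.** *An acyclic network of depth $h$ has a secure scalar code of rate $n-\mu-\delta\ge1$ over $\mathbb F_q$ whenever*

$$q>t\qquad\text{and}\qquad q^{\delta+1}>ht^h\binom{|E|-1}{\mu-1}.$$

### B. Lower Bounds

In the next two theorems, $L\ge2$ is an integer such that

$$L\ge\mu\log(nt),\qquad n,t\ge L^{40}. \tag{2}$$

We have not tried to optimize the powers of $L$.

**Theorem 2.** *Assume (2). There is an acyclic network with min-cut $n$, $t$ receivers, depth at most 6 and at most $2nt$ edges on which every admissible code satisfies*

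$$q^{\delta+1}>\left(nt/L^{64}\right)^{\lceil\mu/2\rceil}.$$

**Theorem 3.** *Assume (2) and $L\ge2^{\mu^2}$. There is a network with the same parameters on which every secure scalar linear code satisfies*

$$q^{\delta+1}>\left(nt/L^{64}\right)^{\mu-1}.$$

These theorems are proved in Sections IV and V. By the *worst-case* alphabet size over a class of networks we mean the maximum, over the class, of the smallest alphabet size that admits a code of the stated kind.

**Corollary 1.** *Let $n,t\ge\lceil\mu\log nt\rceil^{40}$. Over acyclic networks with min-cut $n$ and $t$ receivers, the worst-case alphabet size of capacity-achieving secure linear codes satisfies $\log q=\Theta(\mu\log nt)$, with absolute constants.*

*Proof.* For $L=\lceil\mu\log nt\rceil$ we have $L^{64}\le(nt)^{4/5}$, so Theorem 2 gives $\log q>\frac{\mu}{10}\log nt$. The upper bound is (1) with $|E|$ replaced by $O(n^3t^2)$. ∎

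**Corollary 2.** *Fix $\mu\ge2$, $\delta\ge0$, $h\ge6$ and $c\ge41$. Up to factors $(\log N)^{O(1)}$, the worst-case field size of secure scalar linear codes is:*

1. *$N^{\mu-1}$ at rate $n-\mu$, over all acyclic networks with at most $N$ edges;*
2. *$N^{(\mu-1)/(\delta+1)}$ at rate $n-\mu-\delta$, over acyclic networks with at most $N$ edges, depth at most $h$, at most $(\log N)^c$ receivers and $n>\mu+\delta$.*

*Proof.* The upper bounds are (1) and Theorem 1. For the lower bounds, take $L=\lceil\mu\log N\rceil$, $t=L^{40}$ and $n=\lfloor N/(2t)\rfloor$. Theorem 3 applies for large $N$. ∎

## IV. Networks That Require Large Alphabets

We construct a family of networks with randomly chosen connections. If all of them had codes over a small alphabet, we could extract one distribution on coding spaces whose independent samples behave almost like a secure code. Section V shows that no such distribution exists.

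Assume (2), which implies $L\ge80\mu$. Fix an integer $w$ with $1\le w\le\mu-1$, and put

$$M=nt,\qquad D=L^{17},\qquad\rho=M/L^{56}\ge L^{24}.$$

### A. The Networks

The source has one edge to each of $n$ *input nodes*, which we identify with the coordinates $1,\dots,n$. Choose a prime $p$ with $n/(2L^2)\le p\le n/L^2$, and identify $\{0,\dots,L^2-1\}\times\mathbb F_p$ with a subset of the coordinates. Note that $p\ge L^2$. Put

$$m_0=p\lfloor t/D^2\rfloor,\qquad m=Dm_0,\qquad\text{so that}\quad\frac{M}{4L^{36}}\le m_0\le\frac{M}{L^{36}}.$$

Following Kautz and Singleton [10], take a set $\mathcal U$ of $m_0$ polynomials over $\mathbb F_p$ of degree less than $\log M$, closed under adding constants. The *support* of $u\in\mathcal U$ is $A_u=\{(x,u(x)):0\le x<L^2\}$. Each coordinate lies in at most $m_0/p\le t/D^2$ supports. Two supports share fewer than $\log M$ coordinates, and $\mu^2\log M\le L^2$. Hence

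$$\text{no support }A_u\text{ is covered by }\mu^2\text{ others.} \tag{3}$$

For each $u\in\mathcal U$, add a *base edge* $u$ with two new endpoints, and connect every input node in $A_u$ to its tail.

Next, let $\mathbf P=(P_1,\dots,P_m)$ be a sequence of $w$-subsets of $\mathcal U$. For each $i$, add a *mixing edge* $g$ with two new endpoints, and connect the heads of the base edges in $P_i$ to its tail. We call $P_i$ the *parent set* of $g$, and put $A_g=\bigcup_{u\in P_i}A_u$. Thus $|A_g|\le L^3$.

We use only *balanced* sequences, in which each base edge belongs to at most $LD$ parent sets. For independent uniform sets, this count is binomial with mean $wD\le LD/6$. By the Chernoff bound, the fraction of unbalanced sequences is at most $m_02^{-LD}\le1/2$.

A *test* is a pair $(g,c)$, where $g$ is a mixing edge and $c\in A_g$. Tests $(g,c)$ and $(g',c')$ *conflict* if $A_g\cap A_{g'}\ne\emptyset$. Each coordinate lies in $A_g$ for at most $Lt/D$ mixing edges. A test therefore conflicts with at most $L^7t/D<t$ tests. Assign the tests greedily to $t$ receivers so that no receiver has two conflicting tests.

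Each receiver has one incoming edge for each coordinate $c$. This edge comes from the head of $g$ if the receiver has a test $(g,c)$, and from input node $c$ otherwise. Call the resulting network $G(\mathbf P)$.

For a test $(g,c)$, there is a path from input node $c$ through a parent of $g$ and then through $g$. The paths of one receiver are edge-disjoint because its tests do not conflict. Thus every min-cut equals $n$. The depth is at most 6, and the number of edges is

$$n+m_0(L^2+1)+m(w+1)+nt\le2nt.$$

### B. Properties of Secure Codes

Take an admissible code on $G(\mathbf P)$ and a map $\pi$ from Lemma 1. The *base* $\mathcal B$ of the code consists of $\mathbb F$, $b$, $\delta$ and the spaces $\pi(V_u)$ for $u\in\mathcal U$. For a $w$-set $P\subseteq\mathcal U$, put $X(P)=\sum_{u\in P}\pi(V_u)$.

A *label* is a pair $(P,X)$, where $P$ is a $w$-set and $X\subseteq X(P)$ is a subspace of dimension at most $b$. It is *proper* if $\dim X=b$. A mixing edge $g$ with parent set $P$ has the label $(P,\pi(V_g))$. A tuple or set of labels is *clean* if the following conditions hold.

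- **(C1)** Its labels are proper and have distinct parent sets.
- **(C2)** Any $\mu$ or fewer of its spaces are linearly independent.
- **(C3)** For any $\mu-w$ or fewer of its labels, and any $w$-set $P$ other than their parent sets, the sum of their spaces meets $X(P)$ only in zero.

These notions depend only on the base. Every subtuple of a clean tuple is clean.

Call a mixing edge $g$ *sound* if $C_{g,c}$ is invertible for every $c\in A_g$.

**Lemma 2.** *At most $\delta t$ mixing edges are unsound. The labels of sound mixing edges with pairwise disjoint parent sets form a clean tuple.*

*Proof.* For a base or mixing edge $e$, we have $C_{e,c}=0$ when $c\notin A_e$. Consider a receiver and the coordinates $c$ of its tests $(g,c)$. On these coordinates, its edges from input nodes vanish, and the matrices $C_g$ of its tests form a block diagonal matrix with blocks $C_{g,c}$. By Lemma 1, at most $\delta$ of these blocks are singular. Summing over the receivers proves the first claim.

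Now take at most $\mu$ sound mixing edges with disjoint parent sets. By (3), each such edge $g$ has a coordinate at which its block is invertible and the blocks of the others vanish. Hence the spaces $V_g$ are independent and have dimension $b$. The map $\pi$ is injective on their sum, which gives (C1) and (C2).

For (C3), take at most $\mu-w$ of these edges and a $w$-set $P$ other than their parent sets. Each chosen edge $g$ has a parent outside $P$. By (3), that parent has a coordinate outside the supports of all other base edges involved. Inspecting these coordinates shows that $\sum_gV_g$ meets $\sum_{u\in P}V_u$ only in zero. At most $\mu$ edges occur in the two sums, so the same holds after applying $\pi$. ∎

### C. Independent Labels

The *defect* of a tuple of labels is the least number of entries whose deletion leaves a clean tuple. Changing one entry changes the defect by at most one. Put $r=\lfloor m_0/D\rfloor$, so that $r\ge M/(8L^{53})\ge2\mu^2\rho$.

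**Lemma 3.** *Suppose that an admissible code with $Q\le M^\mu$ has been chosen on $G(\mathbf P)$ for every balanced $\mathbf P$. Then, for the base of one of these codes, there is a distribution $\nu$ on proper labels such that:*

1. *every parent set has probability at most $\rho^{-w}$;*
2. *$r$ independent samples from $\nu$ have expected defect at most $L^{-6}r$.*

*Proof.* Choose a balanced $\mathbf P$ uniformly. Let $\mathcal B$ be the base of its code, and let $Z_1,\dots,Z_m$ be the labels of its mixing edges in uniformly random order. The labels are exchangeable given $\mathcal B$, and their sequence of parent sets is again uniform among balanced sequences.

Since $Q\le2^L$, each of $\log q$, $b$ and $\delta$ is at most $L$. A space of dimension at most $b$ is described by $(\mu b+\delta)\log q\le L^3$ bits, and a parent set by $L$ bits. Hence

$$H(Z_1\mid\mathcal B)\le2L^3,\qquad H(\mathcal B)\le2m_0L^3.$$

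The numbers $H_i=H(Z_{i+1}\mid\mathcal B,Z_1,\dots,Z_i)$ are nonincreasing by exchangeability. So some $i\in\{0,r,\dots,(D-1)r\}$ satisfies $H_i-H_{i+r}\le2L^3/D$. Put $\mathcal F=(\mathcal B,Z_1,\dots,Z_i)$, and note that $H(\mathcal F)\le4m_0L^3$. Let $\nu_0$ be the common conditional law of the later labels given $\mathcal F$. We estimate three quantities in terms of $\xi=\sqrt{L^3/D}=L^{-7}$.

*Dependence between labels.* For $1\le l\le r$,

$$I(Z_{i+l};Z_{i+1},\dots,Z_{i+l-1}\mid\mathcal F)=H_i-H_{i+l-1}\le2\xi^2.$$

Let $\tau_l$ be the total variation distance between $\nu_0$ and the law of $Z_{i+l}$ given $\mathcal F$ and all preceding labels. Pinsker's inequality gives $\mathbb E\tau_l\le\xi$.

*Exceptional labels.* Put $K=\binom{m_0}{w}$, so that $K\ge(m_0/w)^w\ge4\rho^w$. Given $\mathcal F$, the sequence of parent sets has entropy at least $m\log K-1-4m_0L^3$, and its first $i$ terms are determined. By subadditivity, the parent set of $Z_{i+1}$ has conditional entropy at least $\log K-5\xi^2$. Its conditional law is therefore within expected total variation distance $2\xi$ of uniform.

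The parent sets of conditional probability above $2/K$ have total probability at most twice this distance. Also, $Z_{i+1}$ comes from an unsound edge with probability at most $\delta t/m\le1/D$. Let $\beta$ be the $\nu_0$-probability that a label is improper or has a parent set of probability above $2/K$. Then $\mathbb E\beta\le4\xi+1/D\le5\xi$.

*Defect.* Let $\Delta$ be the defect of $(Z_{i+1},\dots,Z_{i+r})$. At least half of all sequences are balanced, so a given one of these $r$ parent sets meets another with probability at most $2rw^2/m_0\le2L^2/D$. Delete such entries, and those of unsound edges. By Lemma 2 the rest is clean, so $\mathbb E\Delta\le(2L^2+1)r/D\le\xi r$.

We can now fix a value of $\mathcal F$ for which

$$\beta+\frac1r\,\mathbb E\Big[\Delta+\sum_{l=1}^r\tau_l\ \Big|\ \mathcal F\Big]\le7\xi\le L^{-6}.$$

Let $\nu$ be $\nu_0$ conditioned to avoid the labels counted by $\beta$. Every parent set has $\nu$-probability at most $4/K\le\rho^{-w}$, and $\nu$ is at distance $\beta$ from $\nu_0$.

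Generate $Z_{i+1},\dots,Z_{i+r}$ one at a time, coupling each optimally with a sample from $\nu$. Each new sample has law $\nu$ given the past, so the new samples are independent. They differ from the original labels in at most $\sum_l(\mathbb E[\tau_l\mid\mathcal F]+\beta)$ positions on average. Their expected defect is therefore at most $L^{-6}r$. ∎

From now on, the base and $\nu$ are those of Lemma 3, and all labels lie in the support of $\nu$. Selecting $j\le\mu$ of the $r$ positions at random shows that

$$\Pr[\,j\text{ independent samples from }\nu\text{ are not clean}\,]\le L^{-5}. \tag{4}$$

The next lemma also excludes violations that are much rarer, provided they are evenly distributed. For a set $I$ of labels, write $\nu[I]=\prod_{z\in I}\nu(z)$.

**Lemma 4.** *There is no random experiment with both of the following properties:*

1. *with probability at least $1/(4L)$ it outputs a set $T$ of at most $\mu$ labels that is not clean, and otherwise it outputs nothing;*
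2. *$\Pr[I\subseteq T]\le L\rho^{|I|-1}\nu[I]$ for every nonempty set $I$ of labels.*

*Proof.* Suppose there is one. Choose $j\ge1$ with $\gamma=\Pr[|T|=j]\ge1/(4L\mu)$. For distinct labels define

$$\phi(z_1,\dots,z_j)=\frac{\Pr[T=\{z_1,\dots,z_j\}]}{j!\,\nu(z_1)\cdots\nu(z_j)},$$

and let $\phi=0$ on other tuples. Under independent sampling from $\nu$, we have $\mathbb E\phi=\gamma$. By property 2, the conditional expectation $\phi_i$ of $\phi$ given $i\ge1$ of its arguments is at most $L\rho^{i-1}$.

Let $Z_1,\dots,Z_r$ be independent samples from $\nu$. Let $\ell_a$ be the average of $\phi(Z_J)$ over the $j$-sets $J\subseteq\{1,\dots,r\}$ containing $a$. Then $\mathbb E\ell_a=\gamma$. If $|J\cap J'|=i$, then

$$\mathbb E[\phi(Z_J)\phi(Z_{J'})]=\mathbb E\phi_i^2\le L\rho^{i-1}\gamma.$$

Two random $j$-sets containing $a$ share at least $i$ elements with probability at most $(\mu^2/r)^{i-1}\le(2\rho)^{1-i}$. Summing over $i$ gives $\mathbb E\ell_a^2\le2L\gamma$.

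Let $\Gamma$ be a smallest set of positions whose deletion leaves a clean tuple. It meets every $J$ with $\phi(Z_J)>0$, so $\sum_a\ell_a\le\mu\sum_{a\in\Gamma}\ell_a$. Taking expectations and applying the Cauchy–Schwarz inequality gives

$$\gamma r\le\mu\sqrt{\mathbb E|\Gamma|}\,\sqrt{2L\gamma r}.$$

Thus $\mathbb E|\Gamma|\ge r/(8L^2\mu^3)\ge L^{-5}r$, which contradicts Lemma 3. ∎

## V. Proofs of the Lower Bounds

In each proof we assume that every $G(\mathbf P)$ has a code violating the claimed bound. We then apply Lemma 3 and construct an experiment forbidden by Lemma 4. Note that $nt/L^{64}=\rho/L^8$.

### A. Vector and Scalar Codes

*Proof of Theorem 2.* Take $w=\lceil\mu/2\rceil$ and assume $Q\le(\rho/L^8)^w$.

Let $\theta_s$ be the probability that a uniform $(\mu b-1)$-dimensional subspace $\Pi$ of $\mathbb F^{\mu b+\delta}$ contains a given $s$-dimensional subspace. Then $\theta_s=0$ for $s\ge\mu b$, and otherwise

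$$\theta_s=\prod_{l=0}^{s-1}\frac{|\mathbb F|^{\mu b-1}-|\mathbb F|^l}{|\mathbb F|^{\mu b+\delta}-|\mathbb F|^l}.$$

Each factor is at most $|\mathbb F|^{-\delta-1}$, so $\theta_s/\theta_b\le Q^{1-s/b}$ for $s\ge b$. Also $\theta_b\ge Q^{-1}\prod_{l\ge1}(1-2^{-l})\ge1/(4Q)$.

Let $\nu(\Pi)$ be the probability that the space of a random label lies in $\Pi$. Its average over $\Pi$ is $\theta_b$. Choose $\Pi$ with probability proportional to $\nu(\Pi)$, and abort if $\nu(\Pi)<\theta_b/4$. This has probability at most $1/4$. Otherwise $\nu(\Pi)\ge1/(16Q)$, and we draw $\mu$ independent labels from $\nu$ conditioned to lie in $\Pi$.

Consider labels $z_1,\dots,z_i$ whose spaces span dimension $s$. The probability that we draw them in $i$ specified positions is at most

$$(16Q)^{i-1}\frac{\theta_s}{\theta_b}\prod_l\nu(z_l)\ \le\ 16^{i-1}Q^{\,i-s/b}\prod_l\nu(z_l). \tag{5}$$

By (5) with $i=2$ and Lemma 3, two of the drawn labels have the same parent set with probability at most $\binom\mu2\,16Q\rho^{-w}\le1/4$. Abort in this case too.

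With probability at least $1/2$, we are left with $\mu$ labels whose parent sets are distinct. Their spaces lie in $\Pi$ and are therefore dependent. Output a minimal subset $T$ that is not clean.

Every proper subset of $T$ is clean, and so has independent spaces. Suppose that $|T|\le\mu-w+1$. Remove one label $(P,X)$ and apply (C3) to the others. Since $X\subseteq X(P)$, the spaces of $T$ are also independent. Thus a dependent set $I$ can be contained in $T$ only if $I=T$ and $|I|-1\ge\mu-w+1\ge w$.

Let $|I|=i$. If its spaces are independent, (5) gives

$$\Pr[I\subseteq T]\le\mu(16\mu)^{i-1}\nu[I].$$

If they are dependent and $I$ can occur, then $s\ge(i-1)b$. The same bound then holds with an extra factor $Q\le(\rho/L^8)^{i-1}$. In both cases the probability is at most $L\rho^{i-1}\nu[I]$, which contradicts Lemma 4. ∎

### B. The Sharp Exponent for Scalar Codes

*Proof of Theorem 3.* Take $w=d=\mu-1$ and assume $Q\le(\rho/L^8)^d$. The space of a label is now a projective point of $\mathbb F^{\mu+\delta}$.

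For a tuple $U$ of labels, let $\langle U\rangle$ be the span of its points. Let $f(U)$ be the probability that the point of a random label lies in $\langle U\rangle$. For an entry $v$ of $U$, put $f_v(U)=f(U)-f(U-v)$. Finally, set

$$f_0=\frac{L^{-5d}}{8Q}\ge L^{2d}\rho^{-d}.$$

Call $U$ *rich* if its points are linearly independent, $f(U)\ge f_0$, and $f(U-v)\le L^{-5}f(U)$ for every entry $v$. Let $B=(z_1,\dots,z_d)$ consist of independent samples from $\nu$.

*Step 1: rich tuples are common.* A $(d-1)$-dimensional subspace lies in $(q^{\delta+2}-1)/(q-1)\le2Q$ subspaces of dimension $d$. So the probability that the points of $B$ are linearly independent and $f(B)<1/(8Q)$ is at most $1/4$. By (4), with probability at least $1/2$ the tuple $B$ is clean and $f(B)\ge1/(8Q)$.

In that case, a subtuple $U$ maximizing $f(U)L^{-5|U|}$ is rich. By (C3) and Lemma 3, a single clean label has $f\le\rho^{-d}<f_0$, so $|U|\ge2$. For $d=1$ this is already a contradiction, and we may assume $d\ge2$.

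There are at most $2^d$ subtuples. Hence, for some $2\le j\le d$, a tuple of $j$ independent samples is rich with probability at least $2^{-\mu}$. Put $U_i=(z_1,\dots,z_{j-1},z_i)$ for $j\le i\le d$. Conditioning on $z_1,\dots,z_{j-1}$ and applying Jensen's inequality gives

$$\Pr[U_j,\dots,U_d\text{ are all rich}]\ge2^{-\mu(d-j+1)}\ge1/L. \tag{6}$$

*Step 2: a comparison between spans.* Fix positions for a subtuple $U$ of $B$ and for two distinct entries $u,v$ of $U$. Define

$$R=\frac{f_v(U)\,f_v(B-u)}{f_v(U-u)\,f_v(B)}$$

if the points of $B$ are linearly independent, and $R=0$ otherwise. In the first case both factors of the denominator are at least $\nu(v)>0$. We claim that $\mathbb ER\le1$.

Condition on all entries except $v$, and assume that their points are linearly independent. Put $A=\langle U-v\rangle$ and $A'=\langle B-u-v\rangle$. Then

$$A+A'=\langle B-v\rangle,\qquad A\cap A'=\langle U-u-v\rangle.$$

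Divide the points outside $A+A'$ into classes according to the space they span together with $A+A'$. The points of one class correspond bijectively to the vectors of a coset of $A+A'$. Within this coset, call the cosets of $A$ *rows*, those of $A'$ *columns*, and those of $A\cap A'$ *cells*. A row and a column meet in exactly one cell.

If $v$ falls in this class, then $f_v(U)$, $f_v(B-u)$, $f_v(U-u)$ and $f_v(B)$ are the probabilities of its row, column, cell and class, respectively. The contribution of the class to the conditional expectation of $R$ is thus

$$\sum_{\text{cells of positive probability}}\frac{\nu(\text{row})\,\nu(\text{column})}{\nu(\text{class})}\le\nu(\text{class}).$$

Summing over the classes proves the claim.

There are at most $2^dd^2\le L$ choices of $(U,u,v)$. By Markov's inequality, $R\le L^3$ holds for all of them except with probability $L^{-2}$.

*Step 3: points that use all of $B$.* By (4), (6) and Step 2, with probability at least $1/(2L)$ the tuple $B$ is clean, every $U_i$ is rich, and every ratio $R$ is at most $L^3$. Fix such a $B$. Then $f(B)\ge f_0$. For distinct entries $u,v$ of a common $U_i$, richness gives $f_v(U_i)\ge f(U_i)/2$ and $f_v(U_i-u)\le L^{-5}f(U_i)$. Hence

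$$f_v(B-u)\le2L^{-2}f(B). \tag{7}$$

Expand the points of $\langle B\rangle$ in the basis $B$. The left side of (7) is the probability of the points whose coefficient of $u$ is zero and whose coefficient of $v$ is nonzero. The tuples $U_i$ cover $B$ and all contain $z_1$. So a point with some zero coefficient has both a zero and a nonzero coefficient within one $U_i$.

Summing (7) over at most $d^2\le L$ pairs shows that such points have probability at most $f(B)/2$. The points with all $d$ coefficients nonzero therefore have probability at least $f(B)/2$.

*Step 4: the experiment.* Draw $B$, and then draw $z_\mu$ from $\nu$ conditioned to lie in $\langle B\rangle$. Output $T=\{z_1,\dots,z_\mu\}$ if every $d$ of the $\mu$ points are linearly independent and $f(T)\ge f_0$. By Step 3, this happens with probability at least $1/(4L)$. The set $T$ violates (C2).

Each successful ordered outcome has probability

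$$\frac{\nu(z_1)\cdots\nu(z_\mu)}{f(T)}.$$

Both this expression and the condition for success are symmetric in the $\mu$ labels. Summing over the last label gives at most $\nu(z_1)\cdots\nu(z_d)$. By symmetry, $\Pr[I\subseteq T]\le\mu^{|I|}\nu[I]$ whenever $|I|<\mu$. For $|I|=\mu$ we have

$$\Pr[I\subseteq T]\le\frac{\mu^\mu}{f_0}\,\nu[I]\le\mu\rho^{d}\,\nu[I].$$

Both bounds are at most $L\rho^{|I|-1}\nu[I]$, which contradicts Lemma 4. ∎

## VI. Connections with Other Work

### A. Rate Loss and Graph-Theoretic Reductions

The approach of Feldman *et al.* [5] gives the exponent $\mu/(\delta+1)$ for the field size as a function of $|E|$. Corollary 2 shows that the correct exponent is $(\mu-1)/(\delta+1)$ on networks of bounded depth with polylogarithmically many receivers. Theorem 1 obtains this gain by exploiting sparse coding vectors in a greedy choice of the outer code, in the spirit of [1].

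The reductions of [6] and [7] can give much smaller fields on particular networks. By Corollary 2, no such reduction can lower the worst-case exponent $\mu-1$ for scalar linear codes at capacity.

### B. Rank-Metric Codes

The codes of Silva and Kschischang [8] are linear over a subfield, so Theorem 2 covers them. Corollary 1 shows that, in its range, vector-linear coding shortens the worst-case packet by at most a constant factor. For $\mu=2$ and $\mu=3$ we have $\lceil\mu/2\rceil=\mu-1$, so the exponent in (1) is then optimal for vector codes as well.

### C. Points in General Position

For scalar codes at capacity, condition (C2) says that the points form an arc. Arcs have been counted by the container method [11], [12], and balanced supersaturation in higher dimensions is studied in [13]. The idea behind Lemma 4 and Section V, that dependent tuples must be both numerous and evenly distributed, comes from this line of work.

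The conditioning step in Lemma 3 is the correlation rounding argument used by Raghavendra and Tan [14], and the sequential coupling is due to Marton [15]. Random hyperplanes were used by Gopi, Guruswami and Yekhanin [16] to prove field size lower bounds for maximally recoverable codes.

## VII. Conclusion

We determined the worst-case packet length of capacity-achieving secure linear network codes up to a constant factor when $n,t\ge\lceil\mu\log nt\rceil^{40}$. For scalar codes and fixed $\mu$, we showed that the field size bound of El Rouayheb, Soljanin and Sprintson is optimal at capacity up to polylogarithmic factors. We also found the exact exponent at every fixed gap from capacity on networks of bounded depth with polylogarithmically many receivers.

Several questions remain. For vector codes with $\mu\ge4$, the worst-case exponent at capacity lies between $\lceil\mu/2\rceil$ and $\mu-1$. For $\delta\ge1$, we do not know whether the exponent $(\mu-1)/(\delta+1)$ is achievable at arbitrary depth. Our lower bounds do not cover a bounded number of receivers, randomized relays or nonlinear codes. The nonlinear case would need a new idea, because Lemma 3 relies on each label having a short description.
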